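Claude

*Autonomous unpublished manuscript*

UDC 519.8

# FINDING SADDLE POINTS BY POSITIVE GRADIENT STEPS AT A NEARLY OPTIMAL RATE

**Abstract.** Let $f$ be convex-concave with an $L$-Lipschitz gradient on the whole space, and let its variables be confined to closed convex sets. Two players move in turn, each making several projected gradient steps with geometrically decreasing positive step sizes. If $f$ is strongly convex-concave with modulus $\mu$ and $\kappa=L/\mu\ge2$, this method reaches relative accuracy $\varepsilon$ in $O(\kappa\log\kappa\log(1/\varepsilon))$ steps. Without strong convexity, on bounded sets, the averaged iterates have duality gap $O(\log N/N)$ after $N$ steps. Among alternating methods that repeat the same positive step sizes in every round, the factor $\kappa\log\kappa$ cannot be improved.

---

In the methods of (1, 2), each player moves forward along his own direction of steepest descent or ascent. Dem'yanov (2) constructed such a method for strongly convex-concave functions on polyhedra. We ask how fast a method can be if it consists only of forward gradient steps.

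For general first-order methods the optimal bounds are $\kappa\log(1/\varepsilon)$ steps in the strongly convex-concave case and a gap of order $1/N$ in the convex-concave case (3, 4). They are attained by extrapolation (5, 6). Without constraints, the first is also attained by random step sizes, some of which are negative (7).

Much less was known for positive steps. Without constraints and with constant step sizes, the factor $\kappa$ becomes $\kappa^2$ for simultaneous moves and at most $\kappa^{3/2}$ for alternating moves (8). Alternation gives the factor $\kappa$ locally (9). It gives the rate $1/N$ for unconstrained bilinear functions (10) and for matrix games (11, 12). For general convex-concave games, other alternating rules give $N^{-2/3}$ up to logarithms (13). Below, positive steps attain both optimal bounds up to one logarithm, globally and under arbitrary convex constraints.

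Let $\Omega_1,\Omega_2$ be nonempty closed convex sets, for example polyhedra, in Euclidean spaces $E,E'$. Let $\Pi_1,\Pi_2$ be the projections onto them. We assume that, on all of $E\times E'$, the gradient of $f$ is $L$-Lipschitz, $f-\mu|x|^2/2$ is convex in $x$, and $f+\mu|y|^2/2$ is concave in $y$, where $\mu\ge0$. We seek $z^*=[x^*,y^*]\in\Omega_1\times\Omega_2$ such that

$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)\qquad(x\in\Omega_1,\ y\in\Omega_2).\tag{1}$$

Such a point is assumed to exist. This is automatic if $\mu>0$ or if the sets are bounded.

Start from any $z_0\in\Omega_1\times\Omega_2$. Round $k$ leads from $z_k=[x_k,y_k]$ to $z_{k+1}$ and consists of two *turns*:

$$\begin{aligned}
u_0&=x_k,& u_i&=\Pi_1\big(u_{i-1}-\alpha_i\nabla_xf(u_{i-1},y_k)\big),& x_{k+1}&=u_m,\\
u'_0&=y_k,& u'_i&=\Pi_2\big(u'_{i-1}+\beta_i\nabla_yf(x_{k+1},u'_{i-1})\big),& y_{k+1}&=u'_{m'}.
\end{aligned}\tag{2}$$

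The *halving method* is the case $m'=m$, $\alpha_i=\beta_i=h\eta_i$, where

$$\eta_i=2^{-i}\quad(i<m),\qquad \eta_m=2^{1-m}.\tag{3}$$

Thus $\sum\eta_i=1$ and $\eta_i\le2\eta_{i+1}$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. If $\mu>0$, $\kappa=L/\mu$, $0<h\le c_0/L$ and $m=1+\lceil\frac12\log_2\kappa\rceil$, then the halving method satisfies*

$$|z_k-z^*|\le Ce^{-c\mu hk}|z_0-z^*|.\tag{4}$$

For $h=c_0/L$ and $\kappa\ge2$ this gives $O(\kappa\log\kappa\log(1/\varepsilon))$ gradient evaluations and projections.

**Theorem 2.** *Let $\mu\ge0$, $0<h\le c_0/L$, and use $m=2+\lceil\log_2(k+1)\rceil$ in round $k$ of the halving method. Then $|z_k-z^*|\le C|z_0-z^*|$. For every $z=[x,y]\in\Omega_1\times\Omega_2$, the mean $[\bar x_k,\bar y_k]$ of $z_1,\dots,z_k$ satisfies*

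$$f(\bar x_k,y)-f(x,\bar y_k)\le\frac{C}{hk}\big(|z_0-z^*|^2+|z-z^*|^2\big).\tag{5}$$

Here $k$ rounds take $N=O(k\log(k+1))$ steps, so on bounded sets the gap is $O(\log N/N)$.

**Theorem 3.** *Let $\kappa=L/\mu\ge2$. Suppose that (2) uses the same positive numbers $\alpha_1,\dots,\alpha_m$, $\beta_1,\dots,\beta_{m'}$ in every round, and put $s=\max(m,m')$. Then for $\Omega_1=\Omega_2=\mathbb R^2$ there are a function $f$ satisfying our assumptions and a point $z_0$ such that*

$$\limsup_{k\to\infty}|z_k-z^*|^{1/k}\ge1-C\kappa^{-1-1/(5s)}.$$

Since $s\kappa^{1/(5s)}\ge\frac15\log\kappa$, for large $\kappa$ every such method asymptotically needs at least $c\kappa\log\kappa$ steps to halve the error in the worst case.

The proof of Theorems 1 and 2 runs as follows. The steps of a turn define an affine minorant of the mover's loss. Up to telescoping terms, the distance to $z^*$ can grow only through the errors of this minorant at the two ends of the turn. These errors have almost the same sum as the errors at any other pair of positions placed symmetrically in time. On the other hand, the slowly varying part of a displacement is a combination of such positions with small coefficients. Together these facts bound the total error by a small multiple of itself, apart from boundary terms and the contribution of the last step of each turn. Halving makes that step negligible.

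The distance identity used below is a nonlinear form of the energy identity of (10, 11). The use of convolutions in time to combine convexity inequalities goes back to the multiplier method (14, 15).

We turn to the notation. Assume that $z^*=0$, $f(0,0)=0$ and $hL\le1$. For points $u,w$ belonging to different players, put $K(u,w)=f(u,w)$ if $u\in E$, and $K(u,w)=-f(w,u)$ if $u\in E'$. Then $K$ is convex in $u$, concave in $w$, and $K(u,w)=-K(w,u)$. Let $G(u,w)$ be its gradient in $u$.

A point is *admissible* if it lies in its owner's set. For either player put $r(u)=(G(0,0),u)$. By (1), $r\ge0$ at admissible points. Also

$$|K(u,w)-r(u)+r(w)|\le\tfrac L2(|u|^2+|w|^2),\qquad K(u,0)\ge r(u)+\tfrac\mu2|u|^2.\tag{6}$$

Recall that a function $\psi$ that is nonnegative on the whole space and has an $L$-Lipschitz gradient satisfies

$$|\nabla\psi|^2\le2L\psi.\tag{7}$$

A turn $u_0,\dots,u_m$ against $w$ consists of projected gradient steps for $\varphi=K(\cdot,w)$ with $\alpha_i\le1/L$. As is well known, each such step is a nonexpansive map, does not increase $\varphi$, and satisfies $2\alpha_i(\varphi(u_i)-\varphi(0))\le|u_{i-1}|^2-|u_i|^2$. By (1), it moves the point $0$ by at most $\alpha_iL|w|$. Since $\varphi(u_m)-\varphi(0)\ge r(u_m)-L|w||u_m|$, we obtain

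$$|u_i|\le|u_0|+|w|,\qquad h\,r(u_m)\le C(|u_0|^2+|w|^2).\tag{8}$$

Fix $T\ge2$ and list the positions as $w_0=x_1$, $w_1=y_1$, $w_2=x_2,\dots,w_T$. For all other integers $t$ put $w_t=0$, regarded as a point of $E$ for even $t$ and of $E'$ for odd $t$. Set

$$I=\{1,\dots,T-1\},\qquad v_t=w_{t+1}-w_{t-1},\qquad r_0=r(w_0)+r(w_1),$$

$$R_0=|z_0|,\qquad R=\max(R_0,|w_0|,\dots,|w_T|).$$

By (8),

$$|w_0|^2+|w_1|^2+hr_0\le CR_0^2,\qquad h\,r(w_t)\le CR^2.\tag{9}$$

Sums over $t$ run over all integers unless a range is shown. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and scalar product of $\ell^2$. Let $b_t$ be the vector $G(0,0)$ of the owner of $w_{t+1}$. The sequence $b$ has period 2.

For $t\in I$, turn $t$ leads from $u_0=w_{t-1}$ to $u_m=w_{t+1}$, with $\varphi=K(\cdot,w_t)$. Put

$$g_i=\nabla\varphi(u_{i-1}),\qquad p_i=(u_{i-1}-u_i)/\alpha_i,\qquad n_i=p_i-g_i.$$

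The vector $n_i$ is an outer normal to the mover's set at $u_i$. Introduce the functions

$$D^i(u)=\varphi(u)-\varphi(u_{i-1})-(g_i,u-u_{i-1}),\qquad N^i(u)=(n_i,u_i-u),\qquad B^i=D^i+N^i.$$

Let $\bar g_t,\bar n_t,\bar p_t,D_t,N_t,B_t$ be the means of these objects with weights $\eta_i$. For $t\notin I$ define instead

$$\bar g_t=G(0,w_t),\quad \bar n_t=-b_t,\quad D_t(u)=K(u,w_t)-K(0,w_t)-(\bar g_t,u),\quad N_t=r,$$

and again $\bar p_t=\bar g_t+\bar n_t$, $B_t=D_t+N_t$.

For every $t$, the function $D_t$ is nonnegative everywhere and has gradient $G(\cdot,w_t)-\bar g_t$. The function $N_t$ is affine, has gradient $-\bar n_t$, and is nonnegative at admissible points. Hence, for certain numbers $\ell_t$ that vanish outside $0\le t\le T$,

$$B_t(u)=K(u,w_t)-\ell_t-(\bar p_t,u)\ge0\qquad(u\text{ admissible}).\tag{10}$$

The sequence

$$j_t=v_t+h\bar p_t\tag{11}$$

vanishes unless $t\in\{-1,0,T,T+1\}$, and $|j_t|\le2R$. The quantities to be estimated are

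$$\Lambda_t=B_t(w_{t-1})+B_t(w_{t+1}),\qquad X=\sum_{t\in I}\Lambda_t,\qquad U=X+R^2/h.$$

**Lemma 1.** *For every odd integer $d$ we have $\sum_tB_t(w_{t+d})\le CU$.*

**Proof.** Let $S_d=\sum_t[B_t(w_{t+d})+B_t(w_{t-d})]$. The antisymmetry of $K$ and shifts of the index give

$$\sum_t[K(w_{t+d},w_t)+K(w_{t-d},w_t)]=0,\qquad \sum_t(v_t,w_{t+d}+w_{t-d})=0.$$

By (10) and (11),

$$S_d=-2\sum_t\ell_t-h^{-1}\sum_t(j_t,w_{t+d}+w_{t-d}).$$

Thus $|S_d-S_1|\le CR^2/h$. For $t\notin I$ we have $B_t(u)\le r(u)+L|u|^2/2$, and at most four such terms of $S_1$ are nonzero. So $S_1\le X+CR^2/h$ by (9). All terms of $S_d$ are nonnegative, and the lemma follows. ∎

Next we examine a single turn $t\in I$, omitting the index $t$. Put $q_i=p_i-\bar p$, $\delta_i=D^i(u_i)$, and

$$\delta=\sum_i\delta_i,\quad V=h\sum_i\eta_i|q_i|^2,\quad A=\sum_i\eta_i|(q_i,v)|,\quad A'=\sum_i\eta_i|(g_i-\bar g,v)|.$$

**Lemma 2.** *In every turn,*

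$$\sum_i\eta_i|g_i-\bar g|^2\le2L\Lambda,\tag{12}$$

$$\delta\le3A'+C\sqrt{hL\Lambda V}+hLV+L\eta_m^2|v|^2,\tag{13}$$

$$V\le(\bar n,v)+\sqrt{2hL\Lambda V}+\delta,\tag{14}$$

$$\Lambda\le(\bar n,v)+\sqrt{2hL\Lambda V}+2\delta+2A.\tag{15}$$

**Proof.** By (7), $|\nabla\varphi(u_m)-g_i|^2\le2LD^i(u_m)$. The mean $\bar g$ minimizes the weighted sum of squared distances to the $g_i$, and $D(u_m)\le\Lambda$. This gives (12).

We have $u_i-u_{i-1}=\eta_i(v-hq_i)$. For $i<m$, convexity yields

$$\delta_i\le\eta_i(g_{i+1}-g_i,\,v-hq_i).$$

Sum these inequalities, using $\eta_i\le2\eta_{i+1}$, the Cauchy–Schwarz inequality and (12). The result is at most $3A'+C\sqrt{hL\Lambda V}$. Moreover,

$$\delta_m\le\tfrac L2\eta_m^2|v-hq_m|^2\le L\eta_m^2|v|^2+hLV.$$

This proves (13).

The function $\varphi-B^i$ is affine with gradient $p_i$, while $B^i(u_{i-1})\ge0$ and $B^i(u_i)=\delta_i$. Therefore

$$\varphi(u_{i-1})-\varphi(u_i)\ge\alpha_i|p_i|^2-\delta_i.\tag{16}$$

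Summation gives $B(u_0)-B(u_m)=\varphi(u_0)-\varphi(u_m)-h|\bar p|^2\ge V-\delta$. On the other hand, $N(u_0)-N(u_m)=(\bar n,v)$. By the convexity of $D$ and (12),

$$D(u_0)-D(u_m)\le\sum_i\alpha_i(g_i-\bar g,p_i)=h\sum_i\eta_i(g_i-\bar g,q_i)\le\sqrt{2hL\Lambda V}.$$

Hence

$$V-\delta\le B(u_0)-B(u_m)\le(\bar n,v)+\sqrt{2hL\Lambda V},\tag{17}$$

which contains (14).

Finally, (16) gives

$$B^i(u_m)=\delta_i+\varphi(u_m)-\varphi(u_i)-(p_i,u_m-u_i)\le\delta+h\sum_{l>i}\eta_l(p_i-p_l,p_l).$$

Averaging over $i$, we get

$$B(u_m)\le\delta+h\sum_{i<l}\eta_i\eta_l(q_i-q_l,q_l)-\sum_{i<l}\eta_i\eta_l(q_i-q_l,v).$$

The first sum is nonpositive, because $2\sum_{i<l}\eta_i\eta_l(q_i,q_l)=-\sum_i\eta_i^2|q_i|^2$. The second has modulus at most $A$. Thus $B(u_m)\le\delta+A$, and (15) follows from (17). ∎

We now separate the slow motion from the fast. Let $0<\theta<1$ be a sufficiently small absolute number, and assume that

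$$hL\le\theta^2.$$

All constants $C$ in the estimates below are independent of $\theta$. At the end we fix $\theta$ and take $c_0=\theta^2$.

Choose a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define convolutions $H$ and $P$ by

$$(Hw)_t=\sum_kH_kw_{t-2k},\qquad \sum_kH_ke^{ik\omega}=1-\chi(\omega/\theta)\quad(|\omega|\le\pi),\qquad P=\mathrm{Id}-H^2.$$

Both are self-adjoint contractions of $\ell^2$. The coefficients of $\mathrm{Id}-H$ and of $P$ have the form $\theta\psi(\theta k)$ with fixed Schwartz functions $\psi$. Consequently

$$\sum H_k=0,\qquad \sum|H_k|+\sum|P_k|\le C,\qquad \max|P_k|+\sum|P_k-P_{k-1}|\le C\theta.$$

In particular,

$$(Pv)_t=\sum_{d\ \mathrm{odd}}c_dw_{t+d},\qquad \sum c_d=0,\qquad \sum|c_d|\le C\theta.\tag{18}$$

The symbol of $H$ vanishes for $|\omega|\le\theta$. Passing from $w$ to $v$ multiplies the modulus of the Fourier transform of each player's sequence by $2|\sin(\omega/2)|$. Parseval's identity therefore gives

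$$\|Hw\|\le C\theta^{-1}\|Hv\|.\tag{19}$$

Put $\tilde g=\bar g-b$. This sequence has finite support, and $|\tilde g_t|\le CLR$ by (8).

**Lemma 3.** $\ \|H\tilde g\|^2\le2L^2\|Hw\|^2+CLU$.

**Proof.** Fix $t$ and a probability vector $(\pi_k)$, and put $w^\pi=\sum\pi_kw_{t-2k}$. The function

$$J(u)=K(u,w^\pi)-\sum_k\pi_kK(u,w_{t-2k})$$

is nonnegative on the whole space and has a $2L$-Lipschitz gradient. By antisymmetry and (10),

$$J(w_{t+1})=\sum_k\pi_kB_{t+1}(w_{t-2k})-B_{t+1}(w^\pi)\le\sum_k\pi_kB_{t+1}(w_{t-2k}).$$

Apply (7) to $J$ and to each $D_{t-2k}$ at the point $w_{t+1}$. This gives

$$\Big|\sum_k\pi_k\bar g_{t-2k}-G(w_{t+1},w^\pi)\Big|^2\le CL\sum_k\pi_k\big[B_{t+1}(w_{t-2k})+B_{t-2k}(w_{t+1})\big].$$

Write $H_k=a(\pi^+_k-\pi^-_k)$, where $\pi^\pm$ are probability vectors and $a=\frac12\sum|H_k|\le C$. Use the last estimate for both vectors. Since $Hb=0$ and

$$a\,|G(w_{t+1},w^{\pi^+})-G(w_{t+1},w^{\pi^-})|\le L|(Hw)_t|,$$

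we obtain

$$|(H\tilde g)_t|^2\le2L^2|(Hw)_t|^2+CL\sum_k|H_k|\big[B_{t+1}(w_{t-2k})+B_{t-2k}(w_{t+1})\big].$$

Sum over $t$ and apply Lemma 1. ∎

The next lemma controls the effect of the constraints. Put $W=h\|H\bar p\|^2$.

**Lemma 4.** $\ \sum_{t\in I}(\bar n_t,v_t)+W/4\le C\theta U+r_0$.

**Proof.** The terms $(\bar n_t,v_t)$ with $t\notin I$ add up to $r(w_{T-1})+r(w_T)-r_0\ge-r_0$. It is therefore enough to bound the sum over all $t$ by $C\theta U-W/4$.

Split $v=Pv+H^2v$. By (18) and Lemma 1,

$$\sum_t|(\bar n_t,(Pv)_t)|=\sum_t\Big|\sum_dc_dN_t(w_{t+d})\Big|\le C\theta U.$$

The sequence $H^2v$ is summable, with zero sum over the even indices and over the odd indices. In the remaining part we may thus replace $\bar n$ by $\tilde n=\bar n+b=\bar p-\tilde g$. This sequence vanishes outside $I$, so $\langle\tilde n,j\rangle=0$. By (11),

$$\langle\tilde n,H^2v\rangle=-\langle P\tilde n,j\rangle-W+h\langle H\tilde g,H\bar p\rangle.$$

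From $h\tilde n=j-v-h\tilde g$ we get $h|(P\tilde n)_t|\le C\theta R$. Hence the first term on the right is at most $C\theta R^2/h$. The other two together are at most $-W/2+\frac h2\|H\tilde g\|^2$.

By (11), $\|Hv\|^2\le2hW+CR^2$. Lemma 3 and (19) then give

$$h\|H\tilde g\|^2\le C(hL/\theta)^2(W+R^2/h)+ChLU\le C\theta^2(W+U).$$

For small $\theta$ the assertion follows. ∎

Let $\sigma_t$ denote the last weight $\eta_m$ of turn $t$, and put

$$\Xi=L\sum_{t\in I}\sigma_t^2|(Pv)_t|^2.$$

**Lemma 5.** $\ X\le C(\theta R^2/h+r_0+\Xi)$.

**Proof.** In this proof all sums over $t$ run over $I$. Put $Y=\sum V_t$. For $t\in I$, formula (11) gives $v_t=(Pv)_t+\rho_t$, where $\rho=-hH^2\bar p-Pj$. Since $\sum_k P_k^2\le C\theta$,

$$\|\rho\|^2\le Ch(W+\theta U).\tag{20}$$

At an admissible point $u$, the numbers $B^i(u)$ are nonnegative and have mean $B_t(u)$. Hence $\sum_i\eta_i|B^i(u)-B_t(u)|\le2B_t(u)$. The function $B^i-B_t$ is affine with gradient $-q_i$, so (18) yields

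$$\sum_i\eta_i|(q_i,(Pv)_t)|\le2\sum_d|c_d|B_t(w_{t+d}).$$

The same argument with $D^i$ in place of $B^i$ gives the same bound with $g_i-\bar g_t$ in place of $q_i$. By Lemma 1, the Cauchy–Schwarz inequality, (12) and (20),

$$\sum A_t\le C\theta U+\sqrt{Y/h}\,\|\rho\|\le C(\theta U+Y+W),$$

$$\sum A'_t\le C\theta U+\sqrt{2LX}\,\|\rho\|\le C\theta(U+W).$$

Also $\sum\sqrt{hL\Lambda_tV_t}\le\theta(U+Y)$ and $L\sum\sigma_t^2|v_t|^2\le2\Xi+C\theta^2(U+W)$. Thus (13) gives

$$\sum\delta_t\le C\theta(U+W+Y)+2\Xi,$$

where $\delta_t$ now denotes the total $\delta$ of turn $t$.

Summing (14) and applying Lemma 4, we find

$$Y+W/4\le C\theta(U+W+Y)+r_0+2\Xi.$$

For small $\theta$ this implies $Y+W\le C(\theta U+r_0+\Xi)$. Summing (15) and using the same estimates, we get $X\le C(\theta U+r_0+\Xi)$. Since $U=X+R^2/h$, the lemma follows for small $\theta$. ∎

**Proof of Theorems 1 and 2.** In Theorem 1 we have $\sigma_t^2\le1/\kappa$, so $\Xi\le C\theta^2\mu\|w\|^2$ by (18). In Theorem 2 we have $\sum\sigma_t^2\le1$, so $\Xi\le C\theta^2LR^2$. In both cases Lemma 5 and (9) give

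$$hX\le C\Big(R_0^2+\theta R^2+\theta^2\mu h\sum_{t\in I}|w_t|^2\Big).\tag{21}$$

Let $z\in\Omega_1\times\Omega_2$, and let $\zeta_t$ be the component of $z$ belonging to the owner of $w_t$. For $t\in I$ and $u=\zeta_{t+1}$, formula (10) gives

$$\begin{aligned}
|w_{t+1}-u|^2-|w_{t-1}-u|^2&=-h(\bar p_t,\,w_{t+1}+w_{t-1}-2u)\\
&=h\big[K(w_t,w_{t+1})-K(w_{t-1},w_t)-2K(w_t,u)+\Lambda_t-2B_t(u)\big].
\end{aligned}$$

Sum over $I$ and discard terms of known sign:

$$|w_T-\zeta_T|^2+2h\sum_{t\in I}K(w_t,\zeta_{t+1})\le|z_1-z|^2+hK(w_{T-1},w_T)-hK(w_0,w_1)+hX.\tag{22}$$

First take $z=0$. By (6), the two values of $K$ on the right contribute at most $hr(w_{T-1})+hr_0+2hLR^2$. The second inequality in (6) shows that the sum on the left absorbs $hr(w_{T-1})$. Using (9) and (21), and fixing $\theta$ small enough, we obtain

$$|w_T|^2+\frac{\mu h}2\sum_{t\in I}|w_t|^2\le CR_0^2+\frac12R^2.$$

This holds for every $T\ge2$, and $R$ is nondecreasing in $T$. Together with (9) it gives $R^2\le CR_0^2+R^2/2$. Therefore

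$$\sup_k|z_k|\le CR_0,\qquad \mu h\sum_{k\ge2}|z_k|^2\le CR_0^2,\qquad hX\le CR_0^2.\tag{23}$$

The bounds on $\sigma_t$ remain valid if the method is regarded as starting at any later round. Hence $|z_k|\le C|z_l|$ for $l\le k$, and (23) gives $\mu h(k-1)|z_k|^2\le C|z_0|^2$. If $\mu>0$, the distance to $z^*$ is thus halved in every block of $\lceil C/(\mu h)\rceil$ rounds. This proves (4).

Now take an arbitrary $z\in\Omega_1\times\Omega_2$ and $T=2k$. By (6), (9) and (23), the right side of (22) is at most $C(R_0^2+|z|^2)$. So is $hK(w_0,\zeta_1)$. Consequently

$$h\sum_{l=1}^k[f(x_l,y)-f(x,y_l)]=h\sum_{t=0}^{2k-1}K(w_t,\zeta_{t+1})\le C(R_0^2+|z|^2).$$

Jensen's inequality gives (5). ∎

To prove Theorem 3 we construct a periodic trajectory. Cycles on regular polygons, combined with smoothing, were used against the heavy-ball method in (16). Condition (24) below is a strict form of the pairwise interpolation inequalities for convex-concave functions; compare (17). The auxiliary notation of the preceding proof is no longer in force.

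**Lemma 6.** *Let $\omega=2\pi/N\le1/2$ with $N$ an integer. Suppose that each player has at most $s$ positive step sizes, with sum 1. Identify $\mathbb R^2$ with $\mathbb C$ and put $e_k=e^{ik\omega}$. There is a smooth function $F$ on $\mathbb R^2\times\mathbb R^2$ for which $z_k=[e_k,e_k]$ is a trajectory of the unconstrained method (2). Its Hessian has norm at most $2\omega$, and it is strongly convex-concave with modulus at least $(c\omega)^{5s}$.*

**Proof.** Let $\gamma$ be a small absolute constant. The constants in the following estimates do not depend on it. Take the first index $i$ for which

$$\tau:=\sum_{l>i}\alpha_l\le\gamma\omega^2\vartheta,\qquad\text{where }\vartheta:=\sum_{l\ge i}\alpha_l.$$

Such an index exists, since $i=m$ qualifies, and $\vartheta\ge(\gamma\omega^2)^{s-1}$. Call the steps with $l\le i$ *early* and the others *late*.

On the side $e_k+t(e_{k+1}-e_k)$ of the polygon, let $S_k$ be the segment $0\le t\le1-\vartheta$ and $T_{k+1}$ the segment $1-\tau\le t\le1$. Define $\tau',\vartheta',S'_k,T'_{k+1}$ in the same way for the second player. With indices taken modulo $N$, introduce the cells

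$$\mathcal P_k=S_k\times T'_k,\qquad \mathcal Q_k=T_{k+1}\times S'_k.$$

Consider the *uniform motion*, in which every step of round $k$ equals its step size times $e_{k+1}-e_k$. The first player's early steps start in $\mathcal P_k$ and his late steps in $\mathcal Q_k$. The second player's early steps start in $\mathcal Q_k$ and his late steps in $\mathcal P_{k+1}$.

The affine function $\lambda_k(u)=(1-(e_k,u))/(1-\cos\omega)$ equals 0 at $e_k$, equals 1 at $e_{k\pm1}$, and is at least 1 at every vertex other than $e_k$. Thus, for $l\ne k$,

$$\lambda_l\ge\vartheta\ \text{ on }S_k,\qquad \lambda_k\le\tau\ \text{ and }\ \lambda_l\ge1-\tau\ \text{ on }T_k.$$

The same holds with primes. Put $\vartheta_*=\min(\vartheta,\vartheta')$, $a=\gamma\omega^5\vartheta_*^2$ and $\nu=\gamma a$. Assign to the cells the affine functions

$$A_{\mathcal P_k}=a\big(-1+4\lambda_k(y)/\vartheta'\big)+(\xi e_k,x),\qquad A_{\mathcal Q_k}=a\big(1-4\lambda_{k+1}(x)/\vartheta\big)+(\xi'e_k,y),$$

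where $\xi,\xi'\in\mathbb C$ are still to be chosen. We look for $F$ in the form

$$F(x,y)=\big(x,(1-e^{i\omega})y\big)+\tfrac\nu2(|x|^2-|y|^2)+\Phi(x,y),$$

with $\Phi$ convex-concave and equal to $A_{\mathcal C}$ near each cell $\mathcal C$.

If the steps start near the cells listed above, the first turn of round $k$ reads

$$u_0=e_k,\qquad u_l=u_{l-1}+\alpha_l(e_{k+1}-e_k-\nu u_{l-1}-g_l).$$

Here $g_l=\xi e_k$ for early steps and $g_l=\nabla_xA_{\mathcal Q_k}$ for late ones. We use this linear recursion to define $\xi$. The late steps satisfy

$$\sum_{l>i}\alpha_l|g_l|\le\frac{C\tau a}{\vartheta\omega^2}\le C\gamma a.$$

Hence the points $u_l$ differ from those of the uniform motion by at most $C\gamma a+|\xi|$. The endpoint $u_m$ is an affine function of $\xi$ whose coefficient has modulus at least $(1-\tau)(1-\nu)\ge1/2$. So there is a $\xi$ with $|\xi|\le C\gamma a$ for which $u_m=e_{k+1}$. By rotational symmetry it does not depend on $k$.

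At $x=e_{k+1}$, the gradient in $y$ of the bilinear term is $e_{k+1}-e_k$. We can therefore choose $\xi'$ for the second turn in the same way. All points of both recursions then lie within $C\gamma a$ of the uniform motion.

It remains to construct $\Phi$. For distinct cells $\mathcal C,\mathcal C'$ and any $[x,y]\in\mathcal C$, $[x',y']\in\mathcal C'$, we claim that

$$A_{\mathcal C}(x,y')-A_{\mathcal C'}(x,y')\ge a.\tag{24}$$

The terms containing $\xi,\xi'$ contribute at most $C\gamma a$ in modulus. Without them, the difference divided by $a$ is estimated as follows.

- For $(\mathcal P_k,\mathcal Q_l)$ it equals $-2+4\lambda_k(y')/\vartheta'+4\lambda_{l+1}(x)/\vartheta$. This is at least 2, because $k$ differs from at least one of $l$, $l+1$.
- For $(\mathcal Q_k,\mathcal P_l)$ it is at least $2-4\tau/\vartheta-4\tau'/\vartheta'\ge2-8\gamma$.
- For two cells of the same type it is at least $4(1-2\gamma)$.

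This proves (24) for small $\gamma$.

Write $A_{\mathcal C}=\varphi_{\mathcal C}(x)+\psi_{\mathcal C}(y)$. By (24), for $\mathcal C'\ne\mathcal C$ there is a number $M_{\mathcal C'\mathcal C}$ such that

$$A_{\mathcal C'\mathcal C}(x,y)=\varphi_{\mathcal C'}(x)+\psi_{\mathcal C}(y)+M_{\mathcal C'\mathcal C}$$

is at most $A_{\mathcal C}-a/2$ on $\mathcal C$ and at least $A_{\mathcal C'}+a/2$ on $\mathcal C'$. Put $A_{\mathcal C\mathcal C}=A_{\mathcal C}$. Let $\Phi_0(x,y)$ be the value, in mixed strategies, of the matrix game with these entries, where the maximizer chooses the first index. The max-min formula shows that $\Phi_0$ is convex in $x$, and the min-max formula shows that it is concave in $y$.

All entries, and hence $\Phi_0$, are Lipschitz with constant $\Gamma=Ca/(\vartheta_*\omega^2)$, which is at most 1 for small $\gamma$. On each cell $\mathcal C$, the diagonal entry $A_{\mathcal C}$ is a saddle entry with margin $a/2$. Therefore $\Phi_0=A_{\mathcal C}$ within distance $d=a/(4\Gamma)$ of $\mathcal C$.

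Let $\Phi$ be the convolution of $\Phi_0$ with a fixed smooth radial probability density, scaled to have support of radius $d/2$. Then $\Phi$ is convex-concave, and its Hessian has norm at most

$$C\Gamma/d\le C\Gamma^2/a\le C\gamma\omega.$$

It equals $A_{\mathcal C}$ within distance $d/2\ge a/8$ of $\mathcal C$. For small $\gamma$, the points of our recursions lie in the interiors of these neighborhoods, so the recursions are the true turns for $F$.

Finally, the Hessian of $F$ has norm at most $\omega+\nu+C\gamma\omega\le2\omega$. Its modulus is at least $\nu\ge\gamma^{2s}\omega^{4s+1}$, and fixing $\gamma$ completes the proof. ∎

**Proof of Theorem 3.** By scaling we may take $L=1$ and $\mu=1/\kappa$. We may assume that the upper limit in the theorem is less than 1 for all $f$ and $z_0$, since otherwise there is nothing to prove. Put

$$p(\lambda)=\prod_i(1-\alpha_i\lambda),\qquad q(\lambda)=\prod_i(1-\beta_i\lambda).$$

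For $f=\frac\lambda2(|x|^2-|y|^2)$, a round multiplies $x$ by $p(\lambda)$ and $y$ by $q(\lambda)$. Thus $|p|,|q|<1$ on $[\mu,1]$. With $p_0=p(\mu)$ and $q_0=q(\mu)$, it suffices to prove

$$1-\max(p_0,q_0)\le C\kappa^{-1-1/(5s)}.\tag{25}$$

For $f=\frac\mu2(|x|^2-|y|^2)+\frac12(x,y)$, a round is the linear map

$$x^+=p_0x-\tfrac\kappa2(1-p_0)y,\qquad y^+=q_0y+\tfrac\kappa2(1-q_0)x^+.$$

Its $2\times2$ matrix has trace $p_0+q_0-\kappa^2(1-p_0)(1-q_0)/4$, and this must exceed $-2$. Hence $1-\max(p_0,q_0)<4/\kappa$. This gives (25) when $4s^2>\kappa$.

Now let $4s^2\le\kappa$. Markov's inequality for polynomials of degree at most $s$ states that $\max|p'|\le2s^2\max|p|$ on $[0,1]$. It follows that $\max|p|\le1+2s^2\mu\max|p|$, so $\max|p|\le2$. Therefore

$$a:=\sum\alpha_i=-p'(0)\le4s^2,$$

and likewise $b:=\sum\beta_i\le4s^2$. In particular $\mu a,\mu b\le1$, whence $p_0\ge1-\mu a$ and $q_0\ge1-\mu b$. With $h=\min(a,b,1)$ we obtain

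$$1-\max(p_0,q_0)\le4h/\kappa.$$

Apply Lemma 6 to the step sizes $\alpha_i/a$, $\beta_i/b$, with $N=\lceil4\pi/h\rceil$, so that $h/4\le\omega\le h/2$. The function $f(x,y)=F(x/\sqrt a,y/\sqrt b)$ has a 1-Lipschitz gradient and modulus at least $(ch)^{5s}/(4s^2)$. The original method has a nonconstant periodic trajectory on it. By our assumption, this modulus must be less than $1/\kappa$. Hence $h\le C\kappa^{-1/(5s)}$, which proves (25). ∎

**Remark.** The schedule of Theorem 2 does not involve $\mu$, yet the proof shows that it also satisfies (4) whenever $\mu>0$. For $\mu=0$, averaging cannot be omitted: for $f=xy$ without constraints, each round preserves $x^2-hxy+y^2$.

The constants do not depend on the dimensions or on the sets, but we have not computed them. Unlike Dem'yanov, we assume smoothness and convexity-concavity outside $\Omega_1\times\Omega_2$ as well; this is used in inequality (7). Theorem 3 concerns alternating methods with the same step sizes in every round. We have not determined whether adaptive or other positive schedules can remove the logarithm.

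## REFERENCES

1. K. J. Arrow, L. Hurwicz, H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford, 1958.
2. V. F. Dem'yanov, Finding saddle points on polyhedra, Dokl. Akad. Nauk SSSR (1970).
3. J. Zhang, M. Hong, S. Zhang, Math. Program., 194, 901 (2022).
4. Y. Ouyang, Y. Xu, Math. Program., 185, 1 (2021).
5. G. M. Korpelevich, Ekonomika i Mat. Metody, 12, 747 (1976).
6. A. Nemirovski, SIAM J. Optim., 15, 229 (2004).
7. H. Shugart, J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.
8. J. Lee, H. Cho, C. Yun, Fundamental benefit of alternating updates in minimax optimization, ICML (2024), arXiv:2402.10475.
9. G. Zhang, Y. Wang, L. Lessard, R. Grosse, Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization, arXiv:2102.09468.
10. J. P. Bailey, G. Gidel, G. Piliouras, Finite regret and cycles with fixed step-size via alternating gradient descent-ascent, COLT (2020).
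11. T. Nan, S. Das Gupta, G. Iyengar, C. Kroer, On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games, arXiv:2510.03855.
12. T. Nan, G. Iyengar, C. Kroer, S. Das Gupta, AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games, arXiv:2609.32995.
13. S. Hait, P. Li, H. Luo, M. Zhang, Alternating regret for online convex optimization, COLT (2025).
14. G. Zames, P. L. Falb, SIAM J. Control, 6, 89 (1968).
15. L. Lessard, B. Recht, A. Packard, SIAM J. Optim., 26, 57 (2016).
16. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
17. V. Krivchenko, A. Gasnikov, D. Kovalev, Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem, arXiv:2608.11412.
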